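\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mcl}{\mathcal}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{Minimum Cost Multicast with Exact Recovery Is Uncomputable, Even for One Client and a Fixed Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Milosavljevic \emph{et al.} compute the least linear cost of delivering correlated memoryless sources to a client by solving a submodular flow problem. For general sources their solution tolerates a vanishing error. We show that it cannot be upgraded to exact recovery, or to error probability $2^{-En}$ at block length $n$ for any fixed $E>0$. Take one client, no capacity constraints, and positive integer link weights as input. Then no algorithm approximates the minimum cost within additive error $1$ in either of two settings: 1) the network is the four-source example of Milosavljevic \emph{et al.}, and the source distribution is also an input; 2) the network is a certain large fixed tree and the source is fixed too, depending only on $E$. In the second setting, the rate region for exact recovery has no single-letter description with finite auxiliary alphabets. The proofs use the undecidability theorem behind the refutation of the Aldous--Lyons conjecture, and the polynomial Freiman--Ruzsa theorem.
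\end{abstract}

\section{Introduction}

In the multisource multicast problem, the nodes of a directed acyclic graph observe correlated sources, and every client wants all the observations. Each bit sent on a link has a price. We ask whether the cheapest scheme can be found when the client must never make an error. A small example shows what changes.

Node $m_1$ observes a uniform bit $f$ and has a link to a relay. The relay observes an independent uniform pair of bits $Z=(Z_0,Z_1)$. A helper observes $f$ and an unordered pair $\{Z,Z'\}$, where $Z'$ is uniform subject to $Z'_f\neq Z_f$. The relay and the helper are linked to the client, and the helper forwards all it sees. If a vanishing error is allowed, the relay hashes $Z$ at rate $1$ and $m_1$ stays silent. For exact recovery with the same relay rate, Lemma~\ref{lm:relay} below shows that $m_1$ must transmit at rate $1$, although the client already knows $f$. Thus exact recovery can impose a decoding demand on an intermediate node.

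With vanishing error, feasibility is decided by cut conditions \cite{Han,BS,Ho}. Milosavljevic \emph{et al.}~\cite{MPEGR} find the minimum cost for one client in polynomial time and use this as a subroutine for many clients. For finite linear sources they also construct codes that recover the file exactly. For other sources they rely on random binning, whose error is exponentially small as soon as the rates have some slack~\cite{Ho}.

Exact recovery of general sources leads to graph coloring \cite{Wit,KTRR}, and Orlitsky~\cite{Orl} showed that a message to the encoder can then lower its rate. Undecidability is known for network coding with general demands \cite{Li,KY} and for strict thresholds in index coding~\cite{Bag}. There the network is part of the input and different receivers want different messages. Uncomputability has also been reported for Gaussian networks~\cite{Gauss}. Here the links are noiseless, the network is fixed, and a single client wants everything.

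Our results are the following. The first two hold for exact recovery and for every fixed positive error exponent.
\begin{itemize}
\item On the single-client network with four source nodes in \cite[Fig.~2]{MPEGR}, no algorithm approximates the minimum cost within $1$, given the source distribution and integer weights (Theorem~\ref{th:four}).
\item There is one tree network with one source, depending only on the exponent, for which this remains true when the weights are the only input (Theorem~\ref{th:fixed}).
\item For exact recovery, the rate region of that source has no single-letter description, however large its finite auxiliary alphabets are (Corollary~\ref{cor}).
\end{itemize}

The proof forces a relay to compute a sum, then forces the codes that serve it to be linear, and finally forces their matrices to permute the time indices according to prescribed local rules. Our codes for the sum follow K\"orner and Marton~\cite{KM}. Sumset inequalities were used for a converse in distributed computation by Sun~\cite{Sun}.

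\section{System Model and Preliminaries}

We use the model of~\cite{MPEGR} with one client $t$. The source is a tuple $X$ of random variables, one for each source node, with a finite joint alphabet $\mcl X$ and rational probabilities. Each source node sees $n$ i.i.d.\ letters of its component. The message $F_e$ on a link $e$ is a function of the observation and the incoming messages at the tail of $e$. Its rate is $H(F_e)/n$. Logarithms are binary. A code is \emph{exact} if $t$ recovers $X^n$ with probability one.

\begin{definition}
For $E\in(0,\infty]$ and weights $\alpha\geq0$, let
\[
C_E(\alpha)=\liminf_{n\to\infty}\ \min\ \frac1n\sum_e\alpha_eH(F_e),
\]
where the minimum is over codes of length $n$ with error probability at most $2^{-En}$.
\end{definition}

Exact codes can be concatenated, so $C_\infty$ is the infimum of the normalized cost over all exact codes.

The function $C_E$ is homogeneous. It is also Lipschitz, because $H(F_e)\leq n\log|\mcl X|$. Hence an algorithm that approximates it within $1$ at positive integer weights yields, by scaling, approximations of any precision at nonnegative rational weights.

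\subsection{Local Rules}

A \emph{structure} on $[n]$ is a list of permutations of $[n]$ and of subsets $Q_1,Q_2,\ldots$ of $[n]$. A \emph{local rule} is a Boolean formula in finitely many statements ``$wx=x$'' and ``$wx\in Q_a$'', where $w$ is a word in the permutations and their inverses. A point $x$ is \emph{faulty} if the formula fails at $x$.

\begin{fact}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite{BCV}}]\label{f:AL}
From $i$ one can compute a local rule $\mcl L_i$ without subsets and a rational $\lambda_i>0$ with the following property. If Turing machine $i$ halts, some finite structure has no faulty point. Otherwise, for all $n$, every structure on $[n]$ has at least $\lambda_in$ faulty points.
\end{fact}

In the language of~\cite{BCLV}, $\mcl L_i$ is the conjunction of those challenges of a subgroup test that have positive probability.

\subsection{Entropy of Sums}

For random variables in a finite abelian group, the Ruzsa distance is
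$d[V;V']=H(V-V')-\frac12H(V)-\frac12H(V')$,
evaluated on independent copies. It is symmetric and satisfies the triangle inequality. For independent $V,V',V''$ we have the Kaimanovich--Vershik inequality (see~\cite{GGMT})
\begin{equation}\label{eq:KV}
H(V{+}V'{+}V'')-H(V{+}V')\leq H(V'{+}V'')-H(V').
\end{equation}
Let $U_K$ denote an independent uniform element of a subgroup $K$. Then
\begin{equation}\label{eq:split}
2d[V;U_K]=\big(H(V+U_K)-H(V)\big)+H(V\bmod K),
\end{equation}
and both terms on the right are nonnegative.

\begin{fact}[{\cite[Theorem 1.3]{GGMT}}]\label{f:PFR}
For any $V,V'$ in a finite abelian group of exponent $m$, there is a subgroup $K$ such that $d[V;U_K]$ and $d[V';U_K]$ are $O(m^3d[V;V'])$.
\end{fact}

\section{Rate Region for Exact Recovery}\label{sec:region}

Let $\mcl N_L$ be the tree in which $L$ \emph{encoders} are linked to a \emph{relay}, while the relay and a \emph{helper} are linked to $t$. We give the helper's link weight zero and omit it from rate vectors. Let $\mcl R$ be the closure of the set of vectors that dominate the rates of some exact code. By concatenation, $\mcl R$ is convex. When discussing a code of length $n$, we write a source variable for its whole block of $n$ letters.

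\subsection{Forcing the Relay to Decode}

Start from variables $X_1,\ldots,X_L,Y$ and a function $f$ of them with values in $\{0,1\}^\ell$. Let $Z_1,\ldots,Z_\ell$ be uniform in $\F_2^2$ and independent of everything else, with $Z_b=(Z_{b,0},Z_{b,1})$. Choose each $Z'_b$ independently and uniformly subject to $Z'_{b,f_b}\neq Z_{b,f_b}$, and let $\Gamma_b$ be the unordered pair $\{Z_b,Z'_b\}$.

Encoder $i$ observes $X_i$ and sends $F_i$. The relay observes $(Y,Z)$ and sends $F_r$. The helper observes $(X_1,\ldots,X_L,Y,\Gamma)$.

\begin{lemma}\label{lm:relay}
a) If $F_1,\ldots,F_L$ and $Y$ always determine $f$, these messages extend to an exact code in which the relay sends $n\ell$ bits.

b) Every sequence of exact codes with $H(F_r)\leq n\ell+o(n)$ satisfies $H(f|F_1,\ldots,F_L,Y)=o(n)$.
\end{lemma}

\begin{proof}
Index the $N=n\ell$ bits of $f$ by $b$.

a) The relay sends the bits $Z_{b,f_b}$ and the helper sends its observation. The client knows $f$, so it can select $Z_b$ from $\Gamma_b$.

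b) Let $\Omega=(F_1,\ldots,F_L,Y)$, which is independent of $Z$. Fix a value $\omega$. Then $F_r$ is a function of $Z$ alone. Let $\mcl S_\omega\subseteq\{0,1\}^N$ be the support of $f$ given $\omega$. Let $I_\omega$ be a largest set of coordinates on which $\mcl S_\omega$ takes every pattern.

Partition the values of $Z$ according to the parities $Z_{b,0}+Z_{b,1}$ for $b\notin I_\omega$. Each class has $2^{N+|I_\omega|}$ elements. We claim that $F_r$ is injective on each class.

Let $z\neq z'$ lie in one class. For $b\notin I_\omega$, the pairs $z_b$ and $z'_b$ are equal or differ in both bits. By the choice of $I_\omega$, some realization of $(X_1,\ldots,X_L,Y)$ consistent with $\omega$ therefore has $z_{b,f_b}\neq z'_{b,f_b}$ whenever $z_b\neq z'_b$. Put $\Gamma_b=\{z_b,z'_b\}$ for those $b$, and $\Gamma_b=\{z_b,z_b+(1,1)\}$ for the others. Both $z$ and $z'$ have positive probability together with this observation of the helper. So $F_r$ must distinguish them.

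It follows that $H(F_r)\geq N+\mathbb E|I_\Omega|$, whence $\mathbb E|I_\Omega|=o(n)$. The Sauer--Shelah lemma~\cite{Sauer} gives $\log|\mcl S_\omega|\leq|I_\omega|\log(eN/|I_\omega|)$. By concavity, $H(f|\Omega)\leq\mathbb E\log|\mcl S_\Omega|=o(n)$.
\end{proof}

\subsection{Forcing Linear Codes}

Let $G=\bigoplus_jG_j$ be a finite group in which each $G_j$ is a direct sum of groups of prime order. We use two kinds of encoders.
\begin{itemize}
\item \emph{Reporter} $i$ observes a common variable $S$ and a pair $(A^{(i)},B^{(i)})\in G^2$. These pairs are independent given $S$.
\item \emph{Checker} $j$ observes a uniform pair $(A'_j,B'_j)\in G_j^2$, independent of everything else.
\end{itemize}
Write $(A,B)=\sum_i(A^{(i)},B^{(i)})$, $A'=(A'_j)_j$ and $B'=(B'_j)_j$. Apply the preceding construction with
\[
Y=(S,A+A'),\qquad f=B+B',
\]
where $f$ is written with $\ell$ bits.

Call $T$ \emph{admissible} if, for some $n$, it is a direct sum $\bigoplus_jT_j$ of endomorphisms of the groups $G_j^n$. For such $T$ put
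\[
\rho_i(T)=\tfrac1nH\big(B^{(i)}-TA^{(i)}\,\big|\,S\big).
\]
Let $\mathbf R(r_1,r_2,\ldots)$ be the vector that assigns rate $r_i$ to reporter $i$, rate $\log|G_j|$ to checker $j$, and rate $\ell$ to the relay.

\begin{lemma}\label{lm:linear}
$\mathbf R(r_1,r_2,\ldots)\in\mcl R$ if and only if there is a sequence of admissible maps $T$ with $\rho_i(T)\leq r_i+o(1)$ for all $i$.
\end{lemma}

\begin{proof}
Given $T$, apply it to many consecutive blocks, of total length $n$. Checker $j$ sends $B'_j-T_jA'_j$. Reporter $i$ sends $B^{(i)}-TA^{(i)}$ using a Shannon code conditional on $S$. Its string has mean length at most $n\rho_i(T)+1$ and maximum length $O(n)$, hence entropy at most $n\rho_i(T)+O(\log n)$. The relay adds $T(A+A')$ to the sum of these values and obtains $f$. Lemma~\ref{lm:relay}a and the closedness of $\mcl R$ give sufficiency.

For necessity, take exact codes with $n\to\infty$ whose rates exceed $\mathbf R(r_1,r_2,\ldots)$ by at most $o(1)$. Let $\Omega$ consist of $S$ and the reporters' messages, and let $F'=(F'_j)_j$ be the checkers' messages. Put $V=(A,B)$ and $V'=(A',B')$.

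\emph{Step 1: adding $V$ hardly increases entropy.} The rate of checker $j$ gives
\begin{equation}\label{eq:big}
H(V'_j|F'_j)\geq n\log|G_j|-o(n).
\end{equation}
By Lemma~\ref{lm:relay}b, $H(B+B'|A+A',\Omega,F')=o(n)$. Conditioning further on the observations of all encoders except checker $j$, we get
\begin{equation}\label{eq:graph}
H(B'_j|A'_j,F'_j)=o(n).
\end{equation}
We also get $H(V+V'|\Omega,F')\leq n\log|G|+o(n)$. Expand the left side by the chain rule, starting with component $j$, and condition the remaining components on $(V,V'_j)$. This shows that it is at least
\[
H(V_j+V'_j|\Omega,F'_j)+\sum_{j'\neq j}H(V'_{j'}|F'_{j'}).
\]
By~\eqref{eq:big}, there are positive $\delta_n\to0$ with
\begin{equation}\label{eq:absorb}
H(V_j+V'_j|\Omega,F'_j)\leq H(V'_j|F'_j)+\delta_nn.
\end{equation}

\emph{Step 2: a subgroup.} We use the doubling argument from the asymmetric Balog--Szemer\'edi--Gowers theorem~\cite{TV}. Fix $j$. Take independent copies of $(V_j,\Omega)$, and let $\Sigma_k$ be the sum of $k$ copies of $V_j$. Write $\bar H$ for entropy conditional on $F'_j$ and all copies of $\Omega$. By~\eqref{eq:KV} and~\eqref{eq:absorb},
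\[
\bar H(V'_j+\Sigma_k)\leq\bar H(V'_j)+k\delta_nn.
\]
The sequence $\bar H(\Sigma_k)$ is nondecreasing and at most $2n\log|G|$. The number of powers of two below $\delta_n^{-1/2}$ tends to infinity. So one such power $k$ satisfies $\bar H(\Sigma_{2k})-\bar H(\Sigma_k)=o(n)$.

Let $\Sigma^\omega$ be $\Sigma_k$ conditioned on a value $\omega$ of its $k$ copies of $\Omega$. The last difference is the average of $d[\Sigma^\omega;-\Sigma^{\omega'}]$ over independent $\omega,\omega'$. Fix $\omega'$ for which the average over $\omega$ is $o(n)$. Fact~\ref{f:PFR}, applied with the best $\omega$, gives a subgroup $K\leq G_j^n\times G_j^n$ with $d[-\Sigma^{\omega'};U_K]=o(n)$. By the triangle inequality, $d[\Sigma^\omega;U_K]$ has average $o(n)$. Now~\eqref{eq:split} and~\eqref{eq:KV} give
\begin{align}
\bar H(V_j\bmod K)&\leq\bar H(\Sigma_k\bmod K)=o(n),\label{eq:inK}\\
\bar H(V'_j+U_K)&\leq\bar H(V'_j+\Sigma_k+U_K)\nonumber\\
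&\leq\bar H(V'_j+\Sigma_k)+o(n)\nonumber\\
&\leq\bar H(V'_j)+o(n).\label{eq:inv}
\end{align}

\emph{Step 3: an endomorphism.} Let $K_0=\{b:(0,b)\in K\}$. Then
\[
\bar H(V'_j+U_K)\geq\bar H(A'_j,B'_j+U_{K_0})\geq\bar H(A'_j)+\log|K_0|.
\]
By~\eqref{eq:graph} and~\eqref{eq:inv}, $\log|K_0|=o(n)$.

The group $G_j^n$ is a direct sum of vector spaces over prime fields. Hence it has an endomorphism $T_j$ with $(a,T_ja)\in K$ for every $a$ in the first projection of $K$. The coset $V_j\bmod K$ determines $B_j-T_jA_j$ modulo $K_0$. So~\eqref{eq:inK} gives $H(B_j-T_jA_j|\Omega)=o(n)$.

Let $T=\bigoplus_jT_j$, so that $H(B-TA|\Omega)=o(n)$. Given $\Omega$, the summands $B^{(i)}-TA^{(i)}$ are independent, so each has conditional entropy $o(n)$. The conditional law of the $i$th summand depends only on $S$ and the message $F_i$ of reporter $i$. Therefore $H(F_i)\geq n\rho_i(T)-o(n)$.
\end{proof}

\section{Feasibility and Matrix Identities}

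A \emph{system} is a finite list of noncommutative integer polynomials $P_k$ in unknowns $M=(M_1,\ldots,M_g)$ and two further symbols $D,D'$. A \emph{sign matrix} is a diagonal matrix with entries $\pm1$.

A \emph{perfect solution} is a tuple of square $0/1$ matrices, each with at most one $1$ in every row and column, for which all $P_k$ vanish over $\Z$ for all sign matrices $D,D'$. For an odd prime $p$, the \emph{defect} of a tuple of $n\times n$ matrices over $\F_p$ is
\[
\max_k\ \tfrac1n\,\mathbb E\,\rk P_k(M,D,D'),
\]
where $D,D'$ are independent uniform sign matrices.

\subsection{From Local Rules to Identities}

We first express that a matrix is diagonal, or that it is monomial (a permutation matrix times an invertible diagonal matrix). Part b) below adapts the dictatorship test of~\cite{PRS}; see also~\cite{Farah}. We use the linearity test~\cite{BCHKS}: a function $\F_2^n\to\F_2$ that violates additivity on a fraction $\epsilon$ of pairs differs from a linear function on at most a fraction $\epsilon$ of inputs.

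\begin{lemma}\label{lm:stable}
Let $p$ be odd and $\delta\geq0$. For $n\times n$ matrices over $\F_p$, write $M\approx M'$ if $\rk(M-M')=O(\delta)$, with an absolute constant.

a) If $\mathbb E\rk[M,D]\leq\delta$, then $M\approx M'$ for a diagonal $M'$.

b) If $\rk(M\bar M-1)\leq\delta$ and $\mathbb E\rk[MD\bar M,D']\leq\delta$, then $M\approx M'$ and $\bar M\approx M'^{-1}$ for a monomial $M'$.
\end{lemma}

\begin{proof}
a) Every sign matrix $D_0$ is the product of the two uniform sign matrices $D_0D$ and $D$. Thus $\rk[M,D_0]\leq2\delta$. For disjoint $I,J\subseteq[n]$, taking opposite signs on $I$ and $J$ gives $\rk M[I,J]\leq2\delta$.

Choose a largest nonsingular submatrix $M[I,J]$ with $I\cap J=\emptyset$. For distinct $i,j\notin I\cup J$, maximality gives
\[
M_{ij}=M[i,J]\,M[I,J]^{-1}M[I,j].
\]
So after subtracting a matrix of rank at most $2\delta$, the matrix $M$ is diagonal outside $4\delta$ rows and $4\delta$ columns.

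b) After changes of rank $O(\delta)$, assume $\bar M=M^{-1}$. Writing $D_0=(D_0D)D$ again, we get $\mathbb E\rk[MD_0M^{-1},D']=O(\delta)$ for every sign matrix $D_0$. By a), $MD_0M^{-1}$ is close to a diagonal matrix. Its square is $1$, so it is close to a sign matrix. Equivalently, with $\Delta_s=\operatorname{diag}(s)$, there is a map $\varphi:\{0,1\}^n\to\{0,1\}^n$ such that
\[
M\Delta_sM^{-1}\approx\Delta_{\varphi(s)}\quad\text{for all }s.
\]
For all arguments, $\varphi$ therefore preserves XOR and AND up to $O(\delta)$ coordinates, and Hamming weight up to $O(\delta)$.

The linearity test, applied in each output coordinate, gives an $\F_2$-linear map $\psi$ at average Hamming distance $O(\delta)$ from $\varphi$. Writing any $s$ as the XOR of two uniform vectors shows that the distance is $O(\delta)$ at every $s$.

Coordinate $j$ of $\psi$ is the parity of a set $J_j\subseteq[n]$. If $|J_j|\geq2$, then $\psi_j(s\wedge s')+\psi_j(s)\psi_j(s')$ is a nonzero bilinear form, and it equals $1$ with probability at least $1/4$. So there are $O(\delta)$ such $j$. The all-ones input shows that only $O(\delta)$ sets $J_j$ are empty.

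For the remaining $j$, write $J_j=\{\mu(j)\}$. The indicator of the image of $\mu$ is mapped by $\psi$ to a vector of weight $n-O(\delta)$. Hence this image has size $n-O(\delta)$, and $\mu$ agrees with a permutation outside $O(\delta)$ points.

Thus some permutation matrix $\Pi$ satisfies $\Pi\Delta_s\Pi^{-1}\approx M\Delta_sM^{-1}$ for all $s$. By a), $\Pi^{-1}M$ is close to a diagonal matrix. That matrix has $O(\delta)$ zeros on its diagonal, which we replace by ones.
\end{proof}

\begin{lemma}\label{lm:rule}
From a local rule one can compute an integer $\gamma_1$ and a system, with an unknown $Q_a$ for each subset $Q_a$, such that:

a) A structure without faulty points gives a perfect solution in which each $Q_a$ is the diagonal indicator matrix of its subset.

b) For every odd $p$, a tuple of $n\times n$ matrices with defect $\epsilon$ gives a structure on $[n]$ with at most $\gamma_1\epsilon n$ faulty points, in which $|Q_a|\leq\rk Q_a+\gamma_1\epsilon n$.
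\end{lemma}

\begin{proof}
For each permutation take unknowns $M,\bar M$ and the polynomials $M\bar M-1$ and $[MD\bar M,D']$. A word $w$ and its inverse then correspond to products $W$ and $\bar W$ of unknowns.

For each word $w$ in the rule, introduce four more subsets $Q_w,Q_{w,1},Q_{w,2},Q_{w,3}$. For every subset $Q$, old or new, include $[Q,D]$ and $Q^2-Q$. Also include
\begin{gather*}
(W-1)Q_w,\qquad Q_{w,j}WQ_{w,j}\quad(j=1,2,3),\\
(1-Q_w)(1-Q_{w,1})(1-Q_{w,2})(1-Q_{w,3}).
\end{gather*}
Represent ``$wx=x$'' by $Q_w$, ``$wx\in Q_a$'' by $\bar WQ_aW$, and negation by subtraction from $1$. For each truth assignment that falsifies the rule, include the product of its literals.

For a), let $Q_w$ be the set of fixed points of $w$. Let the $Q_{w,j}$ be the classes of a proper $3$-coloring of its nontrivial cycles.

For b), apply Lemma~\ref{lm:stable} with $\delta=\epsilon n$. Changes of rank $O(\epsilon n)$ make each $M$ monomial, each $\bar M$ its inverse, and each $Q$ diagonal with entries in $\{0,1\}$. These matrices define a structure. Every polynomial not involving $D,D'$ now has rank $O(\epsilon n)$, with a constant computable from its length.

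The rank of $(W-1)Q_w$ is at least half the number of points of $Q_w$ moved by $w$. Indeed, the columns of $W-1$ indexed by a proper subset of a cycle are independent. The rank of $Q_{w,j}WQ_{w,j}$ is at least the number of fixed points in $Q_{w,j}$, and the four sets cover all but $O(\epsilon n)$ points. So $Q_w$ differs from the set of fixed points in $O(\epsilon n)$ places. The products of literals are diagonal, and their ranks then bound the number of faulty points up to $O(\epsilon n)$.
\end{proof}

\subsection{From Identities to a Source}\label{sec:source}

Fix a system and an odd prime $p$. We describe one letter of a reporter's observation. Let $S$ be a uniform pair of signs, and let $u\in\F_p$ be a variable.

Evaluate every $P_ku$ formally, one monomial at a time and from right to left. A factor $D$ or $D'$ multiplies the current value by the corresponding sign. Each occurrence of an unknown is a \emph{call}, and we number the calls $1,\ldots,c$ in order. If call $j$ is to $M_\nu$, let $a_j\in\F_p^g$ have the current value in coordinate $\nu$ and zeros elsewhere. Introduce a new variable $b_j\in\F_p^g$, and continue with its coordinate $\nu$.

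Given $S$, each $a_j$ is linear in $(u,b_1,\ldots,b_{j-1})$, and the results $y_k$ are linear in $(u,b_1,\ldots,b_c)$. Let $(u,b_1,\ldots,b_c)$ be uniform on the subspace where all $y_k=0$. Let $a_0,b_0\in\F_p^g$ be uniform and independent of the rest. Put
\[
(a_{c+j},b_{c+j})=(a_j+a_0,\ b_j+b_0),\qquad1\leq j\leq c.
\]
These extra pairs will force all calls to use the same matrix.

Choose primes $p_0=p$ and $p_1,\ldots,p_{2c}\geq p$. Let $[x]_j$ be obtained by lifting the entries of $x$ to $\{0,\ldots,p-1\}$ and reducing them modulo $p_j$. This map is injective. The reporter observes $S$ and
\[
A=([a_j]_j)_j,\quad B=([b_j]_j)_j\quad\text{in}\quad G=\bigoplus_{j=0}^{2c}\F_{p_j}^g.
\]
With $\xi=(u,a_0,b_0,b_1,\ldots,b_c)$, define the one-letter quantity
\[
\beta=H(\xi|S)-(g+1)\log p.
\]
Let $\chi=0$ if all $p_j$ equal $p$, and $\chi=1$ otherwise.

\begin{lemma}\label{lm:source}
Consider maps $T=\bigoplus_jT_j$, where $T_j$ is a $gn\times gn$ matrix over $\F_{p_j}$, and put $\rho(T)=\frac1nH(B-TA|S)$.

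a) If $M$ is a perfect solution and every $T_j$ is $\operatorname{diag}(M_1,\ldots,M_g)$, then $\rho(T)\leq\beta+2cg\chi$.

b) For every $T$, the $g$ diagonal blocks of $T_0$ have defect at most $\gamma_2(\rho(T)-\beta+\chi)/\log p$. The integer $\gamma_2$ is computable from the system and does not depend on $n$ or on the primes.
\end{lemma}

\begin{proof}
Over $n$ letters, the signs form matrices $D,D'$. Let $M$ be the tuple of diagonal blocks of $T_0$, and put $\varepsilon_j=b_j-T_0a_j$, computed over $\F_p$. By induction along the calls,
\begin{equation}\label{eq:run}
y_k=P_k(M,D,D')u+\Lambda_k(\varepsilon_1,\ldots,\varepsilon_c),
\end{equation}
where the linear map $\Lambda_k$ depends only on $S$ and $T_0$.

a) Given $S$, the block $\xi$ is uniform on a subspace. By~\eqref{eq:run}, every value of $(u,a_0)$ extends to a point of this subspace with $\varepsilon_0=\cdots=\varepsilon_c=0$. So the map $\xi\mapsto(\varepsilon_0,\ldots,\varepsilon_c)$ has a kernel of dimension at least $(g+1)n$, and $H(\varepsilon_0,\ldots,\varepsilon_c|S)\leq n\beta$. Also $\varepsilon_{c+j}=\varepsilon_j+\varepsilon_0$.

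If $p_j=p$, component $j$ of $B-TA$ is $\varepsilon_j$. Otherwise it is the reduction of an integer vector that is congruent to $\varepsilon_j$ modulo $p$ and has entries in $(-p,p)$. It is then determined by $\varepsilon_j$ and $gn$ sign bits.

b) Let $\Omega=(S,B-TA)$ and $\Delta=n(\rho(T)-\beta)$. Given $\Omega$, each $a_j$ determines $b_j$. Hence $u$ determines $(a_j,b_j)$ for $1\leq j\leq c$, and $a_0$ determines $b_0$. Therefore
\[
H(u,a_0|\Omega)=H(\xi|\Omega)=(g+1)n\log p-\Delta.
\]
This gives $\Delta\geq0$, $I(u;a_0|\Omega)\leq\Delta$, and
\begin{equation}\label{eq:unif}
H(u|\Omega)\geq n\log p-\Delta,\quad H(a_0|\Omega)\geq gn\log p-\Delta.
\end{equation}
Call a variable \emph{small} if its entropy given $\Omega$ is $O(\Delta+\chi gn)$, with an absolute constant. We show that $\varepsilon_j$ is small for each $1\leq j\leq c$.

Define $\Phi(a,b)=[b]_{c+j}-T_{c+j}[a]_{c+j}$ and $\Psi(a)=\Phi(a,T_0a)$. The difference $\Phi(x+x')-\Phi(x)-\Phi(x')$ is determined by $2gn$ carry bits, and it vanishes if $\chi=0$. So $\Phi$ and $\Psi$ are additive up to small terms.

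The value $\Phi(a_j+a_0,b_j+b_0)$ is part of $\Omega$. Given $\Omega$, the term $\Phi(a_j,b_j)$ is a function of $u$, and $\Phi(a_0,b_0)$ is a function of $a_0$. Thus
\[
H(\Phi(a_j,b_j)|\Omega)\leq I(u;a_0|\Omega)+2\chi gn,
\]
and likewise for $\Phi(a_0,b_0)$. Both are small. Since $\varepsilon_0$ is part of $\Omega$, the variable $\Psi(a_0)$ is small too.

Let $U\in\F_p^{gn}$ be uniform and independent of everything else. Since $U+a_0$ is uniform,
\begin{align*}
H(U|\Psi(U))&=H(U+a_0|\Psi(U+a_0))\\
&\geq H(a_0|\Omega)-H(\Psi(U+a_0)|U,\Omega)\\
&\geq gn\log p-O(\Delta+\chi gn).
\end{align*}
So $H(\Psi(U))=O(\Delta+\chi gn)$. The same bound holds for $\Psi(U+a_j)$, because $U+a_j$ is uniform. Subtracting shows that $\Psi(a_j)$ is small. Up to carries,
\[
[\varepsilon_j]_{c+j}=\Phi(0,\varepsilon_j)=\Phi(a_j,b_j)-\Psi(a_j),
\]
so $\varepsilon_j$ is small.

As $y_k=0$, equation~\eqref{eq:run} gives $H(P_ku|\Omega)=O(c(\Delta+\chi gn))$. On the other hand, \eqref{eq:unif} gives $H(P_ku|\Omega)\geq(\mathbb E\rk P_k)\log p-\Delta$. Comparing the two proves b).
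\end{proof}

\section{Uncomputability of the Linear Communication Cost}

We first pass from feasibility to cost, and from exact recovery to positive exponents.

\begin{lemma}\label{lm:cost}
Fix $L$ and $E\in(0,\infty]$. Suppose that from $i$ one can compute a source on $\mcl N_L$ as in Section~\ref{sec:region} and, to any precision, a vector $\mathbf R_i$, such that $\mathbf R_i\in\mcl R$ if and only if machine $i$ halts. Then no algorithm approximates $C_E$ on $\mcl N_L$ within $1$, given the source and positive integer weights. If the source does not depend on $i$, this holds for a single source depending only on $E$.
\end{lemma}

\begin{proof}
The set $\mcl R$ is closed, convex and closed upwards, and $C_\infty$ is continuous. So $\mathbf R_i\notin\mcl R$ exactly when $\alpha\cdot\mathbf R_i<C_\infty(\alpha)$ for some rational $\alpha\geq0$. An algorithm for $C_\infty$ would let us search for such an $\alpha$, and thus enumerate the machines that do not halt. This is impossible.

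Let $E<\infty$, and let $q$ be the least positive probability of a letter of $X$. Using a fixed positive rational below $E$, compute a rational $\eta\in(0,1)$ with $h_2(\eta)+\eta\log(1/q)<E$, where $h_2$ is the binary entropy. Define a new source that equals $X$ with probability $\eta$ and otherwise shows a blank to every node. We claim that its cost $\tilde C_E$ equals $\eta C_\infty$ when the helper's weight is zero.

For the upper bound, apply a fixed exact code to consecutive groups of nonblank letters, and send the last incomplete group uncoded. The helper reveals the positions of the blanks. The random number of groups adds only $O(\log n)$ to each message entropy.

For the lower bound, fix a pattern of blanks with $n'$ nonblank letters, where $|n'-\eta n|\leq n^{2/3}$. Such patterns have total probability $1-o(1)$. For large $n$, every possible source block with this pattern has probability greater than $2^{-En}$, so it must be decoded correctly. The code thus restricts to an exact code of length $n'$ for $X$. Its conditional cost is at least $n'C_\infty$, and conditioning does not increase entropy. The claim follows, and with it the lemma.
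\end{proof}

\subsection{The Network with Four Source Nodes}

The network in \cite[Fig.~2]{MPEGR} has the links
\begin{gather*}
e_1=(m_1,m_3),\quad e_2=(m_1,m_4),\quad e_3=(m_2,m_4),\\
e_4=(m_4,m_3),\quad e_5=(m_3,t),\quad e_6=(m_4,t).
\end{gather*}
Deleting $e_1$ and $e_4$ leaves $\mcl N_2$, with relay $m_4$ and helper $m_3$.

\begin{theorem}\label{th:four}
Fix $E\in(0,\infty]$. On this network, and also on $\mcl N_2$, no algorithm approximates $C_E(\alpha)$ within additive error $1$, given a rational source distribution and positive integer weights $\alpha$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:rule} to $\mcl L_i$. Choose an odd prime $p$ with
\[
\lambda_i\log p>\gamma_1\gamma_2(2cg+2),
\]
and take distinct primes $p=p_0<p_1<\cdots<p_{2c}$. Use the reporter of Section~\ref{sec:source} and a single checker for the whole group $G$. Since the primes are distinct, every endomorphism of $G^n$ has the form required in Lemma~\ref{lm:source}. Let $\mathbf R_i=\mathbf R(\beta+2cg)$.

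If machine $i$ halts, Lemmas~\ref{lm:rule}a, \ref{lm:source}a and~\ref{lm:linear} give $\mathbf R_i\in\mcl R$. Conversely, let $\mathbf R_i\in\mcl R$. By Lemma~\ref{lm:linear}, some $T$ has $\rho(T)\leq\beta+2cg+1$. Lemmas~\ref{lm:source}b and~\ref{lm:rule}b then give a structure with fewer than $\lambda_in$ faulty points, so the machine halts. Lemma~\ref{lm:cost} settles the case of $\mcl N_2$.

On the full network, give $e_1$ and $e_5$ weight zero, and give $e_4$ the weight of $e_6$. Any code can be simulated on $\mcl N_2$ at no greater cost: the relay sends $(F_{e_4},F_{e_6})$, and the helper sends its observation, which includes that of $m_1$. So the two networks have the same minimum cost for these sources and weights.
\end{proof}

\subsection{A Fixed Source}

The source in Theorem~\ref{th:four} grows with the machine. To fix it, we use one local rule for all machines and let two densities select the machine. Encoding an integer by a point on a strictly convex curve is an idea of Hatami and Norin~\cite{HN}. Drawing a computation by local rules is classical~\cite{Rob}.

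\begin{lemma}\label{lm:universal}
There are a local rule with two distinguished subsets $Q_1,Q_2$, and a computable sequence of positive integers $k_i$, such that the following holds for $k=k_i$.

a) If machine $i$ halts, some structure on a set $[n]$ has no faulty point, $|Q_1|=n/k^3$ and $|Q_2|=(1-1/k)n$.

b) If a sequence of structures has $o(n)$ faulty points, $|Q_1|\leq n/k^3+o(n)$ and $|Q_2|\leq(1-1/k)n+o(n)$, then machine $i$ halts.
\end{lemma}

\begin{proof}
The rule uses permutations $\sigma_1,\sigma_2,\sigma_3,\tau,\pi$ and labels from a finite alphabet, coded by subsets. It has three groups of conditions.

\emph{Cubes.} The $\sigma_j$ commute. There are wall bits $\mathsf w_1,\mathsf w_2,\mathsf w_3$, and $\mathsf w_j$ is invariant under $\sigma_{j'}$ for $j'\neq j$. For $j=2,3$ there is a diagonal bit $\mathsf d_j$, invariant under $\sigma_1\sigma_j$. Wherever $\mathsf w_1$ or $\mathsf w_j$ is set, $\mathsf d_j$ is set if and only if both are. Along $\sigma_1$, the bit $\mathsf d_j$ is set somewhere between each point with $\mathsf w_1=1$ (included) and the next one (excluded). An auxiliary bit makes this last condition local.

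The set $Q_1$ consists of the \emph{origins}, where all three wall bits are set. The set $Q_2$ consists of the points with $\mathsf w_1=0$. The intended model is a union of copies of $\Z_k^3$, where $\mathsf w_j$ marks $z_j=0$ and $\mathsf d_j$ marks $z_1=z_j$. In the bottom layer $z_3=0$ of the cube with origin $v$, write $(v;b,a)$ for the point in column $z_1=b$ and row $z_2=a$.

\emph{Words.} The permutation $\tau$ commutes with $\sigma_2$ and preserves $\mathsf w_2,\mathsf w_3,\mathsf d_2$. Each point $x$ with $\mathsf w_3(x)=1$ carries an exponent $\mathsf e(x)\in\{-1,0,1\}$ and a bit $\mathsf f(x)$, which is set exactly when $\pi x=x$. At such points we require
\begin{align*}
\pi x&=x&&\text{if }\mathsf w_1(x)=1,\\
\pi\sigma_1x&=\sigma_1\tau^{\mathsf e(x)}\pi x&&\text{if }\mathsf w_1(\sigma_1x)=0.
\end{align*}

\emph{Computation.} These conditions relate only points that are not separated by a wall. A binary counter along $\sigma_1$, with blanks for leading zeros, starts at $0$ in the bottom layer and increases by one per layer. A second track copies its top value $k-1$ to the bottom.

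The layers also hold successive configurations of a fixed Turing machine with a two-dimensional tape. Its head starts at the origin, may not leave the $k\times k$ square, and must have accepted by the top layer. Its input is $k-1$ and the labels $\mathsf e,\mathsf f$.

This machine finds the exponent $i$ of $2$ in $k$ and computes $\mcl L_i$. Let $\theta_0,\ldots,\theta_{s-1}$ name the permutations of $\mcl L_i$. It then computes a finite array of exponents with some number $J\geq s$ of columns. A row $(e_0,\ldots,e_{J-1})$ stands for the word
\begin{equation}\label{eq:row}
\theta_{J-1}^{e_{J-1}}\cdots\theta_0^{e_0}.
\end{equation}
The array has an \emph{equality row} $\theta_b^{-1}\theta_{b-s}$ for each $s\leq b<J$. It also has a row for each word of $\mcl L_i$, where $\theta_b$ is read as $\theta_{b\bmod s}$. This is possible for large $J$. The machine accepts when three checks succeed:
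\begin{enumerate}
\item the labels $\mathsf e$ in the corner of the square form this array;
\item in column $J$, the bit $\mathsf f$ is set in every equality row;
\item the bits $\mathsf f$ in column $J$ of the word rows satisfy $\mcl L_i$.
\end{enumerate}
For fixed $i$, its running time is polylogarithmic in $k$, and it inspects a fixed finite set of labels $\mathsf e,\mathsf f$. So we can compute an odd multiple $k_i$ of $2^i$ for which it always finishes inside the cube. This completes the rule.

a) Take a structure for $\mcl L_i$ on a set $\mcl O$ with no faulty point. On $\mcl O\times\Z_k^3$, let the $\sigma_j$ be the shifts and let $\tau(v,z)=(\theta_{z_1\bmod s}v,z)$. Write the array in every cube, padded with zeros. The word conditions define a permutation $\pi$ of the bottom layers, which we extend by the identity. The machine accepts in every cube, so no point is faulty. The densities are as stated.

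b) Write $\sigma^z=\sigma_1^{z_1}\sigma_2^{z_2}\sigma_3^{z_3}$. For a uniform point $x$, consider the labels of the points $\sigma^zx$, $z\in\Z^3$. Along a subsequence, their law converges to a translation invariant random labeling of $\Z^3$ that obeys the cube conditions everywhere. In it, $\mathsf w_j(z)=1$ exactly when $z_j$ lies in some set $\mcl W_j\subseteq\Z$.

If $|\mcl W_1|\leq1$, put $\kappa=\infty$. Otherwise, for $j=2,3$, a marked diagonal exists and meets a wall $\mathsf w_1$, so $\mcl W_j\neq\emptyset$. Following the diagonal through a crossing gives $\mcl W_1-a=\mcl W_j-b$ for all $a\in\mcl W_1$ and $b\in\mcl W_j$. So all three sets are cosets of one subgroup $\kappa\Z$.

By translation invariance, $\mathsf w_1$ has density $\mathbb E\kappa^{-1}$ and the origins have density $\mathbb E\kappa^{-3}$. The hypotheses say that $\mathbb E\kappa^{-1}\geq k^{-1}$ and $\mathbb E\kappa^{-3}\leq k^{-3}$. Strict convexity forces $\kappa=k$ almost surely.

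Thus all but $o(n)$ points lie in \emph{good cubes} $\{\sigma^zv:0\leq z_j<k\}$, which have no faulty point and have the intended walls and diagonals, including the next wall in each direction. The distances to the preceding walls determine $z$, so good cubes are disjoint and have $k^3$ points. Let $\mcl O$ be their set of origins. Then $|\mcl O|=n/k^3-o(n)$.

Suppose that $\tau(v;b,0)$ lies in a good cube with origin $v'$. The conditions on $\tau$ give $\tau(v;b,a)=(v';b,a)$ for all $a$, since the position of $\mathsf d_2$ identifies the column. So $v\mapsto v'$ is an injection defined on all but $o(n)$ points of $\mcl O$. Extend it to a permutation $\theta_b$ of $\mcl O$.

For all but $o(n)$ origins $v$, induction along row $a$ gives $\pi(v;J,a)=(wv;J,a)$, where $w$ is the word~\eqref{eq:row} of that row. The equality rows show that $\theta_b=\theta_{b\bmod s}$ outside $o(n)$ points for each $b<J$. The word rows then show that $\theta_0,\ldots,\theta_{s-1}$ satisfy $\mcl L_i$ at all but $o(|\mcl O|)$ points. By Fact~\ref{f:AL}, machine $i$ halts.
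\end{proof}

\begin{theorem}\label{th:fixed}
There is an integer $L$ with the following property. For every $E\in(0,\infty]$ there is one source on $\mcl N_L$, with finite alphabets and rational probabilities, for which no algorithm approximates $C_E(\alpha)$ within additive error $1$, given positive integer weights $\alpha$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:rule} to the rule of Lemma~\ref{lm:universal}. In Section~\ref{sec:source} take all $p_j=3$, so that $\chi=0$. Use a separate checker for each $G_j=\F_3^g$, $0\leq j\leq2c$. The admissible maps are then exactly those of Lemma~\ref{lm:source}.

Let reporter $3$ be the reporter of that lemma. For $a=1,2$, let $B^{(a)}=0$. Let $A^{(a)}$ be independent and uniform in the coordinate of $G_0$ that belongs to the unknown $Q_a$, and zero elsewhere. Then
\[
\rho_a(T)\geq\tfrac1n(\rk Q_a)\log3,
\]
where $Q_a$ is the corresponding diagonal block of $T_0$. Equality holds if $T_0$ is block diagonal. This source has $L=2c+4$ encoders and does not depend on $i$. Put
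\[
\mathbf R_i=\mathbf R\big(k_i^{-3}\log3,\ (1-k_i^{-1})\log3,\ \beta\big).
\]

If machine $i$ halts, Lemmas~\ref{lm:universal}a, \ref{lm:rule}a, \ref{lm:source}a and~\ref{lm:linear} give $\mathbf R_i\in\mcl R$.

Conversely, let $\mathbf R_i\in\mcl R$. Lemmas~\ref{lm:linear} and~\ref{lm:source}b give matrices with defect $o(1)$, with $\rk Q_1\leq n/k_i^3+o(n)$, and with $\rk Q_2\leq(1-1/k_i)n+o(n)$. By Lemmas~\ref{lm:rule}b and~\ref{lm:universal}b, machine $i$ halts. Lemma~\ref{lm:cost} completes the proof.
\end{proof}

By a \emph{finite-letter description} of a region we mean a finite list of nonstrict rational linear inequalities in the rates and in joint entropies. The entropies involve a fixed number of source letters and finitely many auxiliary variables on fixed finite alphabets. A vector belongs to the region if some choice of the auxiliary variables satisfies the list. Single-letter descriptions are the case of one source letter.

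\begin{corollary}\label{cor}
For the source of Theorem~\ref{th:fixed} with $E=\infty$, the region $\mcl R$ has no finite-letter description.
\end{corollary}

\begin{proof}
Suppose it has one. For given $\mathbf R_i$, consider the largest violation of an inequality or of the prescribed source marginal. This is a computable continuous function on a fixed probability simplex, so its minimum is computable to any precision. The minimum is positive exactly when $\mathbf R_i\notin\mcl R$. We could therefore enumerate the machines that do not halt.
\end{proof}

\section{Conclusion}

For general sources, the cost minimization of~\cite{MPEGR} depends on the freedom to let the error vanish slowly. Once exact recovery or a fixed positive exponent is required, no algorithm approximates the minimum cost, even for one client. This happens on the four-source example of that paper when the source is an input, and for a single source on a larger fixed tree.

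The weights are part of the input in both theorems, so the case of unit weights is not covered. Our sources are not finite linear sources, and the exact codes of~\cite{MPEGR} for that class are unaffected. The proofs also need a relay. They do not decide whether the zero-error region is computable when every node transmits only to the client, nor whether the Shannon capacity of a graph is computable.

\end{document}
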